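# The Logarithmic Price of an Unknown Click Model in Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax regret of online learning to rank when the click model is unknown. A learner displays $K$ of $L$ items in each of $T$ rounds and observes the clicks. For the general click model of Lattimore, Kveton, Li and Szepesvári, the known bounds are $\Omega(\sqrt{KLT})$ and $O(\sqrt{K^3LT\log T})$, and identifying the hardest instances was left open. We show that neither bound is tight. We construct users on whom every algorithm has regret $\Omega(\sqrt{KLT\log K})$, so the general model is strictly harder than selecting the best $K$ items. We then give a polynomial-time algorithm with regret $O(\sqrt{KLT\log K\log\log K})$ whenever $L$ exceeds a fixed polynomial in $K\log T$. For large catalogues, this determines the minimax regret up to a factor $\sqrt{\log\log K}$. For every $L$, a second algorithm is optimal up to logarithmic factors, and its guarantee does not require the positions to agree on an order of the items. Both algorithms allow arbitrary dependence between clicks.

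## 1 Introduction

Search engines and recommender systems learn which lists to display from the clicks of their users. A click depends on the item, on its position and on the rest of the list. Since this dependence is rarely known, Zoghi et al. (2017) and Lattimore et al. (2018) designed algorithms that work across a large class of click models.

A central question is how much this generality costs. Lattimore et al. (2018) proved that their algorithm TopRank has regret $O(\sqrt{K^3LT\log T})$, and that every algorithm has regret $\Omega(\sqrt{KLT})$. They left open both the gap and the nature of the hardest instances. Their lower bound uses the simplest model in the class.

**Example 1.** In the document-based model, a displayed item $j$ is clicked with probability $\alpha(j)$, wherever it appears. Regret $O(\sqrt{KLT})$ is attainable in this model, with no logarithmic factor (Audibert et al., 2014).

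In Example 1, every position is equally informative about every item. The general model also contains users whose feedback is concentrated near the first mistake in the list.

**Example 2.** Call position $k$ a *mistake* if its item is not among the best $k$. The user clicks a position that is not a mistake with probability $1/2$, and clicks the $i$-th mistake from the top with probability $1/2-\varepsilon/i$.

A poor list now loses about $\varepsilon\log K$ clicks, spread evenly over $\log K$ distance scales from the first mistake. Section 4.1 shows that this costs an extra factor $\sqrt{\log K}$. Section 4.2 shows that, for large catalogues, no instance is harder by more than a factor of order $\sqrt{\log\log K}$.

### 1.1 Major Contribution

Our contributions are the following.

- On the side of lower bounds, we prove that the minimax regret is $\Omega(\sqrt{KLT\log K})$. The rate $\sqrt{KLT}$ is therefore unattainable as $K$ grows.
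- On the side of methods, we allocate positions by an auction in which bids are paid for out of observed clicks. The dual prices of the auction determine where to explore.
- On the side of upper bounds, we prove regret $O(\sqrt{KLT\log K\log\log K})$ for large catalogues, with no factor $\log T$ or $\log L$. For all $L$, we prove regret $O(\sqrt{KLT}\log^{7/2}(LT))$ under an assumption that involves no common order of the items.

Two gaps remain: a factor $\sqrt{\log\log K}$ for large catalogues, and a polylogarithmic factor for small ones. Our constants and our threshold on $L$ are large, and we make no claim about practical performance.

### 1.2 Related Literature

Our results belong to the literature on ranking bandits, and our algorithms borrow from work on learning through markets.

**Ranking from Clicks.** Algorithms for specific models include those of Kveton et al. (2015) for the cascade model, Lagrée et al. (2016) and Komiyama et al. (2017) for the position-based model, and Chen et al. (2026) for multinomial logit choice with position effects. Vial et al. (2022) found the minimax rate of the cascade model up to logarithmic factors. Zoghi et al. (2017) and Lattimore et al. (2018) treated unknown models. Li et al. (2019) obtained $O(K\sqrt{LT\log(LT)})$ when the click probability factors into examination and attractiveness. Our upper bounds also cover that class.

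**Auctions and Sampled Exploration.** Letting hypotheses bid for control, and charging them when they overpromise, is an idea of Baum (1999) that was developed by Oesterheld et al. (2023). Keeping a random arm until it disappoints is classical in bandits with infinitely many arms (Berry et al., 1997). Bubeck et al. (2013) showed that knowing the optimal value and a gap permits bounded regret. Our scale-dependent confidence levels follow the principle of Audibert and Bubeck (2009), and one of our union bounds is analogous to the cut counting of Karger (1999). The new ingredients are the rules that turn prices into exploration, and the two inequalities behind them, Lemmas S1 and S2.

### 1.3 Paper Organization

Section 2 defines the problem, and Section 3 describes the algorithms. Section 4 states the bounds, and Section 5 applies them. Complete proofs are in the supplement.

## 2 Problem Formulation

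Let $K\le L$ and $[n]=\{1,\dots,n\}$. In round $t\in[T]$, the learner displays distinct items $A_t(1),\dots,A_t(K)\in[L]$ and observes rewards $C_{t1},\dots,C_{tK}\in[0,1]$. The rewards within a round may be dependent. The regret against a benchmark $\mu$ is

$$R_T=T\mu-\mathbb E\sum_{t=1}^T\sum_{k=1}^K C_{tk}.\tag{1}$$

In the *general click model* of Lattimore et al. (2018), a list $a$ is extended to a permutation of $[L]$, and position $k$ is clicked with an unknown probability $v(a,k)$. There is an unknown attractiveness $\alpha:[L]\to[0,1]$ such that the following hold for every list $a^*$ sorted by decreasing $\alpha$.

- **(C1)** $v(a,k)=0$ for $k>K$.
- **(C2)** $a^*$ maximizes $\sum_k v(a,k)$.
- **(C3)** If $a(k)=i$, $\alpha(i)\ge\alpha(j)$, and $a'$ is $a$ with $i$ and $j$ exchanged, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(a',k)$.
- **(C4)** If $\alpha(a(k))=\alpha(a^*(k))$, then $v(a,k)\ge v(a^*,k)$.

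Here $\mu=\sum_kv(a^*,k)$. We write $R^*(K,L,T)$ for the minimax regret over this class. Throughout, $H_n=\sum_{i\le n}1/i$ and $H=H_K\asymp\log(2K)$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 Learning to Rank by Auction

Our algorithms use much less than (C1)–(C4). We first state what they need.

**Assumption 1.** For each $k\in[K]$, there are an unknown set $G_k$ of $k$ items and an unknown number $b_k\in[0,1]$ such that $\mathbb E[C_{tk}\mid\text{past},A_t]\ge b_k$ whenever $A_t(k)\in G_k$. The benchmark is $\mu=\sum_kb_k$.

The past includes the learner's randomization. We call a pair $(k,j)$ a *cell*, and call it *good* if $j\in G_k$. Apart from the floors on good cells, the rewards may be chosen by an adaptive adversary.

**Assumption 2.** The sets are nested: $G_1\subset\dots\subset G_K$.

**Lemma 1.** *The general click model satisfies Assumptions 1 and 2 with $b_k=v(a^*,k)$. So does every model $v(a,k)=\chi(a,k)\alpha(a(k))$ with $\chi(a,k)\ge\chi(a^*,k)$, which includes the class of Li et al. (2019).*

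We next describe the auction. An *ordinary bid* consists of a cell $(k,j)$, an amount $\beta\in[0,1]$ and an account with an initial balance. When the bid wins, item $j$ is displayed at position $k$, and $C_{tk}-\beta$ is added to the account. The bid is removed when its balance becomes negative. A *scout* is a bid that names only a position and an amount; it finds its own items as described in Rule I below. Bids that have not been removed are *live*.

The winners are a set of live bids of maximum total amount $V$, with at most one bid per position and at most one ordinary bid per item. By duality (Lemma S4), there are prices $x_k,y_j\in[0,1]$ such that

$$\sum_kx_k+\sum_jy_j=V,\qquad x_k+y_j\ge\beta\ \text{ for live bids on }(k,j),\qquad x_k\ge\beta\ \text{ for live scouts at }k.\tag{2}$$

At most $K$ items have a positive price. For $z\ge0$, let $r(z)=|\{j:y_j>z\}|$.

> **Algorithm 1: Auction with a Target**
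>
> **Input:** a target $\theta\le K$, a margin $\gamma$, and an entry rule with parameters $N$ and $B$. Start with no bids. In each round:
>
> 1. While $V<\theta$: quit if $N$ entry steps have been made; otherwise compute prices (2) and make one entry step. Discard any new bid whose amount exceeds 1.
> 2. Display the winners, filling other positions with arbitrary unused items. Update the accounts.
> 3. Quit if the *deficit* $\sum_t(\theta-\sum_kC_{tk})$ of this run exceeds $B/\gamma$.

Entry steps use no rounds. Let $S=\lceil C\log(2KT)\rceil$ and $\mathcal D=\{2^{-1},\dots,2^{-S}\}$.

**Rule I (large catalogues).** Put

$$Q=CKS,\quad g=\frac\gamma2,\quad\tau=\frac{\gamma}{4K},\quad W=\max\Big\{1,\frac1{Q\gamma}\Big\},\quad n=\Big\lfloor\frac L{Q^8}\Big\rfloor.$$

The rule maintains a *pool* of items, initially empty. A winning scout displays its *candidate*. If it has none, it first draws one uniformly from the items that are neither in the pool nor candidates, and opens an account with balance $W$ for it. Each display adds $C_{tk}-\beta$ to this account. The candidate is dismissed when the balance becomes negative, and the scout is removed after $n$ dismissals.

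Given prices, write $u_k(z)=k-r(z)$ and $m(z)=r(z/4)-r(z)$. With $0/0=0$, define

$$\varphi_z(k)=\frac{\mathbf 1\{1\le u_k(z)\le g/z\}}{\max\{u_k(z),\,g/(4Hz)\}}+\frac{\mathbf 1\{1\le u_k(z)\le m(z)\}}{m(z)},\qquad\lambda_k=\frac1K+\int_{g/(4HK)}^{Kg}\varphi_z(k)\frac{dz}z.\tag{3}$$

An entry step has three parts.

1. Move all current candidates to the pool. Their prices are zero.
2. For every position $k$, pool item $j$ and $\Delta\in\mathcal D$, enter an ordinary bid $x_k+y_j+\Delta$ with balance $Q/\tau$.
3. Draw $k$ with probability proportional to $\lambda_k$. Let $\Delta=\tau$ with probability $1/2$, and otherwise draw $\Delta$ uniformly from $\mathcal D$. Enter a scout at $k$ with amount $x_k+\Delta$.

With $\Lambda=1+(3+\log 4H)\log(4HK^2)$ and $\kappa=W\gamma/(800\Lambda)$, the parameters are $N=\lceil32KL/(n\kappa)\rceil$ and $B=CKL\Lambda$.

**Rule II (all catalogues).** This rule uses no scouts. Let $\ell=\lceil C\log(2LT)\rceil\ge\max\{S,H\}$. Define $\delta_r(k)=k-r$ for $k>r$ and $\delta_r(k)=r+1-k$ for $k\le r$. In an entry step, independently for each item $j$ and each $\Delta\in\mathcal D$, do the following with probability $\Delta$.

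1. Draw $z$ and $z'$ independently and uniformly from $[y_j,y_j+8\Delta]$.
2. Draw $k$ with probability proportional to $1/\delta_{r(z)}(k)$.
3. Enter a bid $x_k+z'$ on $(k,j)$ with balance $\ell/\Delta$.

The parameters are $N=\lceil CK\ell^5/\gamma\rceil$ and $B=CKL\ell^7$.

Since $\mu$ is unknown, the target must be learned. Let $\gamma_i=2^i\sqrt{B/T}$ and $w_i=4(i+1)B/\gamma_i$.

> **Algorithm 2: Target Search**
>
> Start with $\bar\mu=K$ and the smallest level $i\ge0$ with $\gamma_i\ge K$. Until round $T$, repeat the following *trial*.
>
> 1. Run Algorithm 1 with $\theta=\bar\mu-2\gamma_i$ and $\gamma=\gamma_i$, starting afresh whenever it quits.
> 2. If it quits $2i+2$ times, the trial *fails*: set $\bar\mu\leftarrow\bar\mu-\gamma_i$ and $i\leftarrow i+1$.
> 3. If $\lceil w_i/\gamma_i\rceil$ rounds are completed first, the trial *succeeds*: set $i\leftarrow i-1$.

A trial at the initial level has a negative target and cannot fail. A trial at level 0 cannot succeed within $T$ rounds. Both rules run in time polynomial in $L$ and $T$, since each step solves one assignment problem and the integrand in (3) is piecewise elementary.

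## 4 Theoretical Results

Section 4.1 gives the lower bound, and Section 4.2 gives the upper bounds.

### 4.1 Minimax Lower Bound

**Theorem 1.** *If $L\ge32$, $K\le L$ and $T\ge KL$, then*

$$R^*(K,L,T)\ge c\sqrt{KLT\,H}.$$

The instances are arbitrarily small perturbations of Example 2. Their clicks are independent given the list, and no click depends on items further down. The extra factor therefore comes neither from correlated clicks nor from users who look ahead.

### 4.2 Regret Analysis

Call an entry rule *reliable* if $B\ge2K^2$ and the following holds: for all $\gamma\in[1/T,2K]$ and $\theta\le\mu-\gamma$, conditionally on any past, Algorithm 1 quits with probability at most $1/2$.

**Lemma 2.** *With a reliable entry rule, Algorithm 2 has $R_T\le C\sqrt{BT}$.*

Lemma 2 loses no logarithmic factor, which is essential for the next result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $L\ge C(K\log(2KT))^{26}$. Algorithm 2 with Rule I satisfies*

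$$R_T\le C\sqrt{KLT\,H\log(2H)}.$$

Theorem 2 matches Theorem 1 up to the factor $\sqrt{\log(2H)}$. The next theorem removes both the condition on $L$ and Assumption 2, at a polylogarithmic cost.

**Theorem 3.** *Let Assumption 1 hold. For all $K\le L$ and $T\ge1$, Algorithm 2 with Rule II satisfies*

$$R_T\le C\sqrt{KLT}\,\log^{7/2}(2LT).$$

#### 4.2.1 Challenges and Outline of Proof of Theorem 2

The floors $b_k$ are unknown, and other rewards may change as the list changes. When the total reward is too low, the learner therefore cannot tell which position is responsible. Testing every item at every position would cost an extra factor $\sqrt K$ in the regret.

The prices solve this problem. If $b_k-x_k>z$, then each of the $k$ good items for position $k$ either has a price above $z$ or is undervalued there. Only $r(z)$ items have such a price, so at least $k-r(z)$ good items are undervalued. Pool items are corrected quickly, so the undervalued items are usually outside the pool, where scouts can find them.

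The main step is Lemma S1. It shows that weights of total mass $\Lambda=O(H\log 2H)$ locate undervalued items efficiently whenever $V\le\mu-\gamma$. Each expenditure of $O(L\Lambda/\gamma)$ then brings one more item of $G_K$ into the pool on average. This can happen only $K$ times, which gives $B=O(KL\Lambda)$. Only expectations are used to count these discoveries, so their cost carries no confidence factor, and dependence between clicks is harmless.

## 5 General Click Models and Position-Dependent Relevance

We record two consequences of the bounds.

### 5.1 Application to the General Click Model

Lemma 1 and Theorems 1–3 give the following.

**Corollary 1.** *Let $T\ge KL$. If $L\ge C(K\log(2KT))^{26}$, then*

$$c\sqrt{KLT\,H}\le R^*(K,L,T)\le C\sqrt{KLT\,H\log(2H)}.$$

*In this range, $R^*(K,L,T)=\sqrt{KLT}\,(\log K)^{1/2+o(1)}$ as $K\to\infty$. For all $L\ge32$, the ratio $R^*(K,L,T)/\sqrt{KLT}$ lies between $c\sqrt H$ and $C\log^{7/2}(2LT)$.*

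The upper bounds tolerate misspecification. If all click probabilities are within $\xi$ of a general click model, Assumptions 1 and 2 hold with floors $(b_k-\xi)_+$. The bound on the regret against the best list then grows by at most $2K\xi T$, and $\xi$ need not be known.

### 5.2 Application to Position-Dependent Relevance

Suppose item $j$ has an arbitrary mean reward $M_{kj}$ at position $k$, as may happen when slots have different formats. Assumption 1 always holds with $b_k$ equal to the $k$-th largest entry of row $k$. This is the value that position $k$ can guarantee when the positions choose items in turn. Theorem 3 attains $\sum_kb_k$ with regret of order $\sqrt{KLT}$ up to logarithms, although $M$ has $KL$ unrelated entries. For general $M$, this benchmark can be below the value of the best assignment.

## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

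Audibert, J.-Y., Bubeck, S. and Lugosi, G. (2014). Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39.

Baum, E. B. (1999). Toward a model of intelligence as an economy of agents. *Machine Learning*, 35.

Berry, D. A., Chen, R. W., Zame, A., Heath, D. C. and Shepp, L. A. (1997). Bandit problems with infinitely many arms. *Annals of Statistics*, 25.

Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.

Chen, X., Dai, S., Lyu, J. and Zhou, Y. (2026). Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.

Karger, D. R. (1999). Random sampling in cut, flow, and network design problems. *Mathematics of Operations Research*, 24.

Komiyama, J., Honda, J. and Takeda, A. (2017). Position-based multiple-play bandit problem with unknown position bias. *NeurIPS*.

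Kveton, B., Szepesvári, C., Wen, Z. and Ashkan, A. (2015). Cascading bandits: Learning to rank in the cascade model. *ICML*.

Lagrée, P., Vernade, C. and Cappé, O. (2016). Multiple-play bandits in the position-based model. *NeurIPS*.

Lattimore, T., Kveton, B., Li, S. and Szepesvári, C. (2018). TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*.

Li, S., Lattimore, T. and Szepesvári, C. (2019). Online learning to rank with features. *ICML*.

Oesterheld, C., Demski, A. and Conitzer, V. (2023). A theory of bounded inductive rationality. *TARK*.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Vial, D., Sanghavi, S., Shakkottai, S. and Srikant, R. (2022). Minimax regret for cascading bandits. *NeurIPS*.

Zoghi, M., Tunys, T., Ghavamzadeh, M., Kveton, B., Szepesvári, C. and Wen, Z. (2017). Online learning to rank in stochastic click models. *ICML*.

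---

# Supplementary Materials

Section S.1 proves Lemma 1, and Section S.2 proves Theorem 1. Section S.3 proves Lemma 2 and Theorems 2 and 3. Section S.4 states the standard facts that we use.

## S.1 Proof of Lemma 1

Let $G_k=\{a^*(1),\dots,a^*(k)\}$ and suppose $a(k)\in G_k$. Let $a'$ be $a$ with the items $a(k)$ and $a^*(k)$ exchanged. Then (C3) and (C4) give $v(a,k)\ge v(a',k)\ge v(a^*,k)$. This step also appears in the analysis of Lattimore et al. (2018). In the factored model, each factor of $v(a,k)$ is at least the corresponding factor of $v(a^*,k)$. ∎

## S.2 Proof of Theorem 1

We may assume $L\ge32K$. Other cases reduce to this one: give click probability zero to all but the first $K'=\lfloor L/32\rfloor\ge K/64$ positions, and use $H_{K'}\ge(K'/K)H$.

**Step 1: The instances.** Draw distinct items $X_1,\dots,X_K$ uniformly at random. Position $k$ is a mistake if $a(k)\notin\{X_1,\dots,X_k\}$. Let $v_0$ be the click function of Example 2, with independent clicks and

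$$w=\frac{4TH}K,\qquad\varepsilon^2=\frac{L}{23\cdot1024\,w}.$$

Since $T\ge KL$, we have $w\ge1$ and $\varepsilon\le1/4$.

For small $\sigma>0$, set $\alpha(X_i)=1-i\sigma$, and give all other items attractiveness $1-(K+1)\sigma$. Let $v(a,k)=\alpha(a(k))v_0(a,k)$ for $k\le K$, and $v(a,k)=0$ otherwise. Conditions (C1), (C2) and (C4) are immediate.

For (C3), we need $v_0(a,k)\ge v_0(a',k)$. This is clear if $k$ is not a mistake in $a$. Otherwise $k$ is a mistake in both lists. At the other exchanged position, $a$ holds the less attractive item. So $a$ has at least as many mistakes above $k$ as $a'$ does, and its penalty at $k$ is no larger.

The regret of a fixed algorithm is continuous in $\sigma$. It therefore suffices to bound its average over $X$ at $\sigma=0$.

**Step 2: Information about one item.** Let $M_t(i)$ be the number of mistakes of $A_t$ in positions $1,\dots,i-1$, and put $e_t(i)=1/(1+M_t(i))$. Call round $t$ *fresh for $i$* if $\sum_{s<t}e_s(i)<w$. The fresh rounds form an initial segment, on which the sum of $e_t(i)$ is at most $2w$.

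Fix $i$ and condition on all $X_{i'}$ with $i'\ne i$. Then $e_t(i)$ is a function of $A_t$ alone. Let $\mathbb P_j$ be the law when $X_i=j$, for each of the $L-K+1$ possible values $j$. Let $\mathbb P_0$ be the law when all these items are mistakes at every position.

The laws $\mathbb P_0$ and $\mathbb P_j$ differ in round $t$ only if $j$ is displayed at a position $k\ge i$. Suppose this position is the $\nu$-th mistake under $\mathbb P_0$. Passing to $\mathbb P_j$ changes its mean by $\varepsilon/\nu$. It changes the mean of the $\nu'$-th mistake, for $\nu'>\nu$, by $\varepsilon/(\nu'(\nu'-1))$. The squared changes sum to at most $2\varepsilon^2/\nu^2$.

All means lie in $[1/4,1/2]$, so by Lemma S5 the divergence in this round is at most $11\varepsilon^2/\nu^2$. Different items $j$ have different indices $\nu>M_t(i)$. The sum over $j$ is thus at most $22\varepsilon^2e_t(i)$.

By the chain rule, the divergence from $\mathbb P_0$ to $\mathbb P_j$ on the transcript of the fresh rounds, averaged over $j$, is at most

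$$\frac{44\varepsilon^2w}{L-K+1}\le\frac{46\varepsilon^2w}L.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/32$. Any list contains at most a fraction $1/31$ of the possible values of $j$. Since $1/31+1/32<1/15$, we obtain

$$\mathbb P(t\text{ is fresh for }i,\ X_i\in A_t)\le\frac1{15},\qquad\mathbb E\sum_{t\text{ fresh for }i}e_t(i)\mathbf 1\{X_i\in A_t\}\le\frac{2w}{15}.\tag{S1}$$

**Step 3: Most items remain unknown.** Let $q_i$ be the probability that some round $t\le T$ is not fresh for $i$. On that event, the sum of $e_t(i)$ over the fresh rounds is at least $w$. By (S1),

$$wq_i\le\frac{2w}{15}+\mathbb E\sum_{t=1}^Te_t(i)\mathbf 1\{X_i\notin A_t\}.$$

If $i$ is the $m$-th smallest index with $X_i\notin A_t$, then $M_t(i)\ge m-1$. Indeed, each position above $i$ that is not a mistake holds a different one of $X_1,\dots,X_{i-1}$. Hence $\sum_ie_t(i)\mathbf 1\{X_i\notin A_t\}\le H$ in every round. It follows that

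$$\sum_i\mathbb P(X_i\in A_t)\le\frac K{15}+\sum_iq_i\le\frac K5+\frac{TH}w<\frac K2.$$

Every round therefore has at least $K/2$ mistakes in expectation. A list with $m$ mistakes has regret $\varepsilon H_m\ge\varepsilon Hm/K$. Thus the average regret is at least $T\varepsilon H/2\ge c\sqrt{KLTH}$. ∎

## S.3 Proofs for the Upper Bounds

We begin with two deterministic lemmas, one for each entry rule. In the first, $p_1\ge\dots\ge p_K\ge0$ are the $K$ largest item prices, so that $r(z)=|\{k:p_k>z\}|$.

**Lemma S1.** *The weights (3) satisfy $\sum_k\lambda_k\le\Lambda$. Let $c_k\ge0$, and let $0\le d_1\le\dots\le d_K$ be integers. Suppose that*

*(i) $\sum_k(c_k-p_k)\ge g$, and*

*(ii) $d_k\ge k-r(z)$ whenever $0\le z<c_k$.*

*Then $\sum_k\lambda_kd_k\min\{c_k,Kg\}\ge g/200$.*

For the second lemma, put $G_i=\emptyset$ for $i\le0$. For each good cell, define

$$w_{kj}=\sum_{i<k}\frac{\mathbf 1\{j\notin G_i\}}{(k-i)\max\{|G_k\setminus G_i|,\,k-i\}},$$

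where the sum is over all integers $i<k$. The indices $i\ge1$ contribute at most $H$ to the sum over $j\in G_k$. The indices $i\le0$ contribute $k\sum_{s\ge k}s^{-2}\le2$. Thus

$$\sum_{(k,j)\text{ good}}w_{kj}\le K(H+2).\tag{S2}$$

**Lemma S2.** *Let $E\subset[L]$ have size $r\le K$, and let $U\subset[K]$. Put $Y=|[r]\setminus U|$, $P=|U\setminus[r]|$ and*

$$A=\sum_{k\in U}A_k,\qquad A_k=\sum_{j\in G_k\setminus E}\min\{w_{kj},1/\delta_r(k)\}.$$

*Then*

*(a) $\min_{0\le i\le K}|E\triangle G_i|\le4(28A+Y+1)$;*

*(b) $|U|-r\le2400A-(Y+P+A)/3$.*

Lemma S2 says that if few good cells join $U$ to items outside $E$, then both sets have short descriptions, unless $U$ is much smaller than $E$.

We also use the following accounting fact. In every round played, $V\ge\theta$, and no balance falls below $-1$. Therefore, at all times,

$$\text{deficit}\le\sum_{\text{accounts opened}}(\text{initial balance}+1).\tag{S3}$$

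### S.3.1 Proof of Lemma S1

Summed over $k$, the first term of $\varphi_z$ is at most $2+\log4H$, and the second is at most 1. Integration gives $\sum_k\lambda_k\le\Lambda$.

Write $\bar c_k=\min\{c_k,Kg\}$ and $\Gamma=\sum_k\lambda_kd_k\bar c_k$. Suppose for a contradiction that $\Gamma<g/200$. If $c_k>p_k$, then (ii) at $z=p_k$ gives $d_k\ge1$. Since $\lambda_k\ge1/K$, every such $k$ has $c_k\le Kg$.

Let $\mathcal L=\sum_k(p_k-c_k)_+$. We have $u_k(z)\ge1$ exactly when $z\ge p_k$. By (i),

$$g+\mathcal L\le\sum_k\int_0^{c_k}\mathbf 1\{u_k(z)\ge1\}\,dz.\tag{S4}$$

We split the pairs $(k,z)$ in (S4) according to the size of $u_k(z)$.

**Near pairs: $u_k(z)\le g/(4Hz)$.** These contribute at most

$$\int_0^\infty\min\Big\{K,\Big\lfloor\frac g{4Hz}\Big\rfloor\Big\}\,dz=\frac g4.$$

**Middle pairs: $g/(4Hz)<u_k(z)\le g/z$.** Here $z$ lies in the range of the integral in (3), and $\varphi_z(k)\ge1/u_k(z)\ge1/d_k$. So $1\le\varphi_z(k)d_k\bar c_k/z$, and these pairs contribute at most $\Gamma$.

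**Far pairs: $u_k(z)>g/z$.** Let $\zeta_k=\inf\{z:zu_k(z)>g\}$, so that $\zeta_k\ge\max\{p_k,g/K\}$. Position $k$ contributes $(c_k-\zeta_k)_+$. If this is positive, then (ii) gives $d_k\ge g/\zeta_k$.

Suppose first that $c_k>\zeta_k\ge2p_k$. For $z\in(\zeta_k/2,\zeta_k)$ we have $1\le u_k(z)\le g/z$, and hence $\varphi_z(k)\ge z/g$. Thus $\lambda_k\ge\zeta_k/(2g)$ and $\lambda_kd_k\ge1/2$. These positions contribute at most $2\Gamma$.

Let $\mathcal K=\{k:c_k>\zeta_k,\ p_k>\zeta_k/2\}$ be the set of remaining positions. So far we have shown that

$$\sum_{k\in\mathcal K}(c_k-\zeta_k)\ge\mathcal L+\frac{3g}4-3\Gamma.\tag{S5}$$

Define the band

$$I_z=\{k:z/4<p_k\le z\}=\{k:1\le u_k(z)\le m(z)\}.$$

Let $\Gamma_z$ be the average of $d_k\bar c_k$ over $I_z$, or zero if $I_z$ is empty. From now on, $z$ ranges over the interval in (3). The second term of $\varphi_z$ gives $\int\Gamma_z\,dz/z\le\Gamma$. Call $z$ *rich* if $\Gamma_z\ge g/32$. The rich levels have $dz/z$-measure at most $0.16$.

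For $k\in\mathcal K$, let $J_k=(\zeta_k,c_k)$ if $c_k\le2\zeta_k$. Otherwise, let $J_k$ be the set of levels in $(\zeta_k,2\zeta_k)$ that are not rich. Since $\log2-0.16>1/2$, in both cases

$$c_k-\zeta_k\le2\int_{J_k}c_k\frac{dz}z.\tag{S6}$$

If $z\in J_k$, then $k\in I_z$ and $d_k\ge u_k(z)>g/z$. We claim that

$$\sum_{k:\,z\in J_k}c_k\le\Big(66+\frac{32\mathcal L}g\Big)\Gamma_z.\tag{S7}$$

If $m(z)z\le32\mathcal L$, the sum is at most $(z/g)m(z)\Gamma_z$, and (S7) follows.

Suppose instead that $m(z)z>32\mathcal L$. The terms with $u_k(z)>m(z)/2$ have $d_k>m(z)/2$, so they sum to at most $2\Gamma_z$. Let there be $s$ other terms, and assume $s\ge1$. The last of them has $d_k\ge\max\{s,g/z\}$. By monotonicity, so does every position of the band with $u_k(z)>m(z)/2$, and there are at least $m(z)/2$ such positions.

Fewer than $m(z)/4$ positions of the band have $c_k\le z/8$, because each adds more than $z/8$ to $\mathcal L$. Hence

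$$\Gamma_z\ge\frac z{32}\max\Big\{s,\frac gz\Big\}.$$

In particular, $z$ is rich. By the definition of $J_k$, each of the $s$ terms then has $c_k\le2\zeta_k<2z$. They sum to at most $2zs\le64\Gamma_z$. This proves (S7).

By (S6) and (S7), the left side of (S5) is at most $(132+64\mathcal L/g)\Gamma\le0.66g+0.32\mathcal L$. The right side is at least $0.735g+\mathcal L$. This is a contradiction. ∎

### S.3.2 Proof of Lemma S2

Let $f_i=|G_i\setminus E|$. For integers $1\le m\le s$, let $I_s=\{r-2s+1,\dots,r-s\}$, and let $F_m(s)$ be the average of $\min\{f_i,m\}$ over $I_s$. We first show that every $k\in[K]$ with $\delta_r(k)\le2s$ satisfies

$$A_k\ge\frac{\min\{f_k,m\}-F_m(4s)}{28s}.\tag{S8}$$

For $i\in I_{4s}$, we have $0<k-i\le10s$. Thus

$$w_{kj}\ge\sum_{i\in I_{4s}}\frac{\mathbf 1\{j\notin G_i\}}{10s\max\{|G_k\setminus G_i|,10s\}}.$$

The right side is at most $1/(25s)\le1/\delta_r(k)$, so it also bounds the minimum in $A_k$ from below.

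Put $t_i=|G_k\setminus(G_i\cup E)|$ and $t_i'=\min\{f_k,m\}-\min\{f_i,m\}$. If $t_i'>0$, then $t_i'\le\min\{t_i,s\}$ and $f_i<s$. In that case,

$$|G_k\setminus G_i|\le t_i+|E\setminus G_i|\le t_i+(r-i)+f_i\le t_i+10s.$$

After summing over $j\in G_k\setminus E$, index $i$ contributes at least $t_i/(10s(t_i+10s))\ge t_i'/(110s^2)$. This bound is trivial when $t_i'\le0$. Summing over the $4s$ indices proves (S8).

Now sum (S8) over $k\in I_s\cap U$. Indices $k\le0$ have $f_k=0$, so

$$F_m(s)-F_m(4s)\le28\sum_{k\in I_s\cap U}A_k+\frac ms\big|(I_s\cap[r])\setminus U\big|.$$

The windows $I_s,I_{4s},I_{16s},\dots$ are disjoint, and $F_m$ is eventually zero. Telescoping gives

$$F_m(s)\le28A+Ym/s.\tag{S9}$$

For (a), take $m=s=\lfloor28A+Y\rfloor+1$. By (S9), some $i\in I_s$ has $f_i<s$. Then $|E\triangle G_i|\le r-i+2f_i\le4s$.

For (b), we show that $P\le Y/2+1792A$. We may assume $P>Y/2$ and $A\le P/224$. At least $P/2$ positions $k\in U$ have $d:=k-r>P/2$. For each of them, take $m=d$ and $s=16d$. Then $f_k\ge d$, while (S9) gives

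$$F_m(4s)\le\frac P8+\frac Y{64}\le\frac d2.$$

By (S8), $A_k\ge1/896$, and so $A\ge P/1792$.

Consequently, $|U|-r=P-Y\le1792A-Y/2$, and $(Y+P+A)/3\le Y/2+598A$. Adding these proves (b). ∎

### S.3.3 Proof of Lemma 2

If $\gamma_0\ge K$, then $R_T\le KT\le\sqrt{BT}$. Otherwise, all levels used have $\gamma_i<2K$. Since $B\ge2K^2$, a run at level $i$ has deficit at most $B/\gamma_i+K\le2B/\gamma_i$. A trial thus has total deficit at most $w_i$. Also $\gamma_i\le w_i$. A trial of length $t$ has realized regret at most

$$w_i+t(\mu-\bar\mu+2\gamma_i).\tag{S10}$$

Call a trial at level $i$ *close* if $\bar\mu<\mu+5\gamma_i$. Call a failure *false* if $\mu\ge\bar\mu-\gamma_i$ at the start of the trial. Let $N_i$ and $F_i$ be the numbers of close trials and of false failures at level $i$. Both are bounded random variables. False failures occur only in close trials, so reliability gives

$$\mathbb EF_i\le4^{-i-1}\,\mathbb EN_i.$$

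Since $\bar\mu$ never increases, all trials at level $i$ after the first close one are close. Between the starts of two consecutive trials at level $i$, there is a failure at level $i$ or $i-1$.

A failure at level $j$ that is not false starts with $\bar\mu>\mu+\gamma_j$ and lowers $\bar\mu$ by $\gamma_j$. Once $\bar\mu<\mu+5\gamma_i$, there are thus at most 4 such failures at level $i$ and at most 9 at level $i-1$. Hence $N_i\le14+F_i+F_{i-1}$, where $F_{-1}=0$. Induction on $i$ gives $\mathbb EN_i\le28$.

Let $Z$ be the final value of $(\mu-\bar\mu)_+$. Only false failures can increase this quantity, so $\mathbb EZ\le\sum_i\gamma_i\mathbb EF_i\le14\gamma_0$.

By (S10), a close trial of length $t$ has regret at most $5w_i+tZ$. Any other trial has regret at most $w_i$, and at most $-2w_i$ if it succeeds.

Match each failure at level $i$ with the most recent success at level $i+1$. This matching is injective, and $w_i\le2w_{i+1}$. If the matched success is not close, its negative regret cancels the cost $w_i$. If it is close, we charge it a further $2w_{i+1}$. Allowing for one unfinished trial,

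$$R_T\le7\cdot28\sum_iw_i+\max_iw_i+14\gamma_0T\le C\sqrt{BT}.\qquad∎$$

### S.3.4 Proof of Theorem 2

By Lemma 2, it suffices to show that Rule I is reliable, since $\Lambda\le CH\log(2H)$. Fix $\theta\le\mu-\gamma$.

Choose the constant in $Q$ so that $Q\ge\max\{800\Lambda,65KS\}$. By hypothesis, $L\ge Q^{26}$. Since $W\gamma\in[1/Q,2K]$, we have

$$Q^{-2}\le\kappa\le Q,\qquad n\ge K,\qquad Q^7\le N\le\min\Big\{Q^{11},\frac{64KL}{n\kappa}\Big\}.$$

**Step 1: The deficit.** Only the highest scout at a position can win, and all candidates are cleared at each entry step. So each position has at most one candidate at any time. The pool and the candidates together contain at most $KN\le L/2$ items, and there are at most $nN+KN\le2nN$ draws.

The candidates contribute at most $4nNW\le CKL\Lambda/\gamma$ to (S3). There are at most $K^2N^2S\le Q^{24}$ ordinary bids, each contributing $Q/\tau+1\le Q^2/\gamma$. Their total is at most $L/\gamma$. Thus the deficit never exceeds $B/\gamma$, and the run can quit only after $N$ entry steps.

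**Step 2: Most entry steps are clean.** Call an entry step *clean* if, after the candidates have been moved, $b_k-x_k-y_j\le2\tau$ for every good cell $(k,j)$ with $j$ in the pool.

By Lemma S3, with probability at least $1-Q^{24}e^{-8Q}\ge3/4$, no ordinary bid on a good cell with amount at most $b_k-\tau$ is ever removed. Suppose this event holds.

If a good pool cell has $v=b_k-x_k-y_j>2\tau$, it receives a bid with increment $\Delta\in(v/4,v/2]$. That bid remains live, so by (2) all later values of $v$ for this cell are at most $3v/4$. This can happen at most $3S$ times per cell. Hence at most $3K^2S\le N/2$ steps are not clean.

Assume for a contradiction that the run quits with probability above $1/2$. Then the expected number of clean steps is at least $N/8$.

**Step 3: Clean steps create promising scouts.** At an entry step, let $d_k$ be the number of items of $G_k$ outside the pool, after the candidates have been moved. By Assumption 2, $d_k$ is nondecreasing in $k$.

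For the new scout, at position $k$ with increment $\Delta$, put $v=b_k-x_k$. Call the scout *tracked* if $v>2\tau$ and at least one of the following holds:

- **(a)** $\Delta=\tau$ and $v\le1/W$;
- **(b)** $v/4<\Delta\le v/2$.

A tracked scout has amount at most $b_k-v/2$. Give it the value $\omega=d_k\min\{1,Wv\}$, and give all other scouts the value $\omega=0$.

Condition on $k$, and suppose $v>2\tau$. If $v\le1/W$, then (a) gives $\mathbb E\omega\ge d_kWv/2$. If $v>1/W$, then $W=1/(Q\gamma)$, and (b) gives $\mathbb E\omega\ge d_k/(2S)\ge d_kWKg/2$. With $c_k=(b_k-x_k-2\tau)_+$, we obtain in all cases

$$\mathbb E[\omega\mid\text{past},k]\ge\frac W2d_k\min\{c_k,Kg\}.$$

At a clean step, Lemma S1 applies. Condition (i) holds because

$$\sum_k(c_k-p_k)\ge\mu-V-2K\tau\ge g.$$

For (ii), if $c_k>z\ge0$, then every pool item in $G_k$ has price above $z$, so $k-d_k\le r(z)$. Hence $\mathbb E[\omega\mid\text{past}]\ge Wg/(400\Lambda)=\kappa$. Summing over the steps,

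$$\mathbb E\sum\omega\ge N\kappa/8.\tag{S11}$$

**Step 4: The total value is limited.** At most $Q^3$ tracked scouts are live at any time. To see this, fix a position and recall from (2) that a new scout exceeds all live scouts there by at least its increment. Those of type (a) lie in $[b_k-1/W,b_k]$ and are at least $\tau$ apart, so there are at most $1+4KQ$ of them. For successive scouts of type (b), the distance to $b_k$ shrinks by a factor of at least $4/3$ and stays above $\tau$, so there are at most $3S$ of them. Finally, $K(1+4KQ+3S)\le Q^3$.

Call a tracked scout *interrupted* if it is live at the end of the run, or at a moment when some scout draws an item of $G_K$. Each draw lands in $G_K$ with conditional probability at most $2K/L$. Since $\omega\le K$,

$$\mathbb E\sum_{\text{interrupted}}\omega\le KQ^3\Big(1+\frac{4KnN}L\Big).\tag{S12}$$

Call a draw a *discovery* if it yields an item of $G_K$ that is not subsequently dismissed. Such an item remains a candidate or joins the pool, and is never drawn again. So there are at most $K$ discoveries. Let $\pi$ denote the conditional probability that a draw is a discovery, given the history before it. Then $\mathbb E\sum_{\text{draws}}\pi\le K$.

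Consider a draw by a tracked scout such that no item of $G_K$ has been drawn since the scout entered. All the $d_k$ items counted at its entry are still available. By Lemma S3,

$$\pi\ge\frac{d_k}L\big(1-e^{-4Wv}\big)\ge\frac\omega{2L}.$$

A tracked scout that is not interrupted makes at least $n$ such draws. Hence

$$\mathbb E\sum_{\text{not interrupted}}\omega\le\frac{2KL}n.\tag{S13}$$

Our parameters satisfy

$$\frac{2KL}n\le\frac{N\kappa}{16},\qquad KQ^3\le\frac{KL}{nQ^5}\le\frac{N\kappa}{64},\qquad\frac{4K^2Q^3nN}L\le\frac N{Q^3}\le\frac{N\kappa}{64}.$$

So (S12) and (S13) give $\mathbb E\sum\omega\le3N\kappa/32$, which contradicts (S11). ∎

### S.3.5 Proof of Theorem 3

By Lemma 2, it suffices to show that Rule II is reliable. Fix $\theta\le\mu-\gamma$.

**Step 1: Level sets.** At an entry step, put

$$c_k=b_k-x_k,\qquad E_z=\{j:y_j>z\},\qquad U_z=\{k:c_k>z\}.$$

For $z\ge0$, let $\nu_z$ be the quantity $Y+P+A$ of Lemma S2 for the pair $(E_z,U_z)$. Let $\mathcal Z=\{z:\nu_z\ge1\}$. Outside $\mathcal Z$ we have $Y=P=0$, and hence $|U_z|=r(z)$.

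For a good cell $e=(k,j)$, define

$$v_e=c_k-y_j,\qquad h_e=\int_{[y_j,c_k)\cap\mathcal Z}\min\{w_e,1/\delta_{r(z)}(k)\}\,dz\le w_e(v_e)_+.$$

By Lemma S2(b),

$$\gamma\le\mu-V\le\int_0^\infty\big(|U_z|-r(z)\big)dz\le2400\sum_eh_e-\frac13\int_{\mathcal Z}\nu_z\,dz.\tag{S14}$$

Say that $e$ has *scale* $\Delta\in\mathcal D$ if $4\Delta<v_e\le8\Delta$. Cells with no scale have $v_e\le2^{2-S}$. By (S2) and the choice of $S$, they contribute at most $\gamma/2$ to the right side of (S14).

**Step 2: Safe bids.** A bid on a good cell, entered with parameter $\Delta$, is *safe* if its amount lies in $[b_k-2\Delta,b_k-\Delta]$. There are at most $NLS$ bids. By Lemma S3, with probability at least $1-NLSe^{-8\ell}\ge7/8$, no safe bid is ever removed.

Suppose $e=(k,j)$ has scale $\Delta$. Since $\sum_k1/\delta_r(k)\le2H$, the step enters a safe bid on $e$ with parameter $\Delta$ with probability at least

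$$\Delta\cdot\int_{y_j}^{c_k}\frac{dz}{8\Delta\cdot2H\delta_{r(z)}(k)}\cdot\frac18\ge\frac{h_e}{128H}.$$

Let $a_{e,\Delta}$ be the sum of $h_e/(128H)$ over the earlier steps at which $e$ had scale $\Delta$.

For $E\subset[L]$ and $U\subset[K]$, let $\mathcal R(E,U)$ be the set of good cells $(k,j)$ with $k\in U$ and $j\notin E$. Put

$$\rho(E,U)=\min_{0\le i\le K}|E\triangle G_i|+\min_{0\le i\le K}|U\triangle[i]|.$$

Draws for different items are independent, and each item makes at most one bid with parameter $\Delta$ per step. For fixed $E$, $U$ and $\Delta$, the process

$$\mathbf 1\{\text{no safe bid with parameter }\Delta\text{ has entered on }\mathcal R(E,U)\}\cdot\exp\Big(\sum_{e\in\mathcal R(E,U)}a_{e,\Delta}\Big)$$

is therefore a nonnegative supermartingale.

At most $(K+1)^2(m+1)L^m$ pairs $(E,U)$ have $\rho(E,U)=m$. By Ville's inequality and a union bound, the following holds with probability at least $7/8$. At all steps, and for all $E$, $U$ and $\Delta$ such that no safe bid with parameter $\Delta$ has entered on $\mathcal R(E,U)$,

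$$\sum_{e\in\mathcal R(E,U)}a_{e,\Delta}\le\ell\,(1+\rho(E,U)).\tag{S15}$$

We work on the intersection of the two events of this step.

**Step 3: Saturated cells.** Let $\Theta=C\ell S$. Call a cell of scale $\Delta$ *saturated* if $a_{e,\Delta}\ge\Theta w_e$.

Fix $\Delta$ and $z\in\mathcal Z$. A cell of scale $\Delta$ with $y_j\le z<c_k$ belongs to $\mathcal R(E_z,U_{z+2\Delta})$ or to $\mathcal R(E_{z-2\Delta},U_z)$. The second set is needed only when $z\ge2\Delta$.

Every cell in these two sets has $v_e>2\Delta$. By (2), none of them carries a safe bid with parameter $\Delta$. Set $\nu_z=0$ for $z<0$. By (S15) and Lemma S2(a), the weights $w_e$ of the saturated cells of scale $\Delta$ in the two sets sum to at most

$$\frac{C\ell}\Theta\big(1+\nu_z+\nu_{z-2\Delta}+\nu_{z+2\Delta}\big).$$

On $\mathcal Z$ we have $1\le\nu_z$, and off $\mathcal Z$ we have $\nu_z<1$. Integrating over $z\in\mathcal Z$ and summing over the scales therefore gives

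$$\sum_{e\text{ saturated}}h_e\le\frac{C\ell S}\Theta\int_{\mathcal Z}\nu_z\,dz.$$

If the constant in $\Theta$ is large enough, the negative term of (S14) absorbs this contribution. So at every entry step, the unsaturated cells that have a scale satisfy $\sum_eh_e\ge\gamma/4800$.

**Step 4: Counting.** Fix a cell $e$ and a scale $\Delta$. Over the steps at which $e$ has this scale and is unsaturated, the sum of $h_e$ is at most $(128H\Theta+1)w_e$. By (S2), the number of entry steps requested is at most

$$\frac{C\,SH\Theta\,K(H+2)}\gamma<N,$$

provided the constant in $N$ is large enough.

Each entry step adds at most $2L\ell^2$ to the right side of (S3) in expectation. By Markov's inequality, with probability at least $7/8$ the deficit never exceeds $16NL\ell^2\le B/\gamma$. The run thus quits with probability at most $3/8$. ∎

## S.4 Supporting Lemmas

**Lemma S3.** *An account starts with balance $W$ and receives increments $C-\beta$. Suppose each $C\in[0,1]$ has conditional mean at least $\beta+\Delta$, where $\Delta>0$. Then the balance ever becomes negative with probability at most $e^{-8\Delta W}$.*

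*Proof.* By Hoeffding's lemma, $\mathbb E[e^{s(\beta-C)}\mid\text{past}]\le e^{-s\Delta+s^2/8}$, which equals 1 at $s=8\Delta$. Now apply Ville's inequality: a nonnegative supermartingale that starts at 1 ever reaches $x$ with probability at most $1/x$. ∎

**Lemma S4** (Egerváry's theorem; Schrijver, 2003, Chapter 17). *In a bipartite graph with edge weights in $[0,1]$, the maximum weight of a matching equals the minimum total of nonnegative vertex prices such that the two prices on each edge sum to at least its weight. Optimal prices lie in $[0,1]$ and vanish at every vertex left unmatched by a maximum-weight matching.*

To obtain (2), attach a private vertex to each position for its scouts, and add the price of that vertex to $x_k$.

**Lemma S5.** *For $p,q\in(0,1)$, $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. For any two probability measures, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).*
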